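# Ordinal Maximin Shares of Goods without Extra Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell$-out-of-$d$ maximin share (MMS) of an agent is the largest value she can secure by splitting the goods into $d$ bundles and keeping the $\ell$ worst. Hosseini, Searns and Segal-Halevi showed that $n$ additive agents can all receive this share when $d=\lfloor(\ell+\frac12)n\rfloor$. We study the boundary case $d=\ell n$. For every $n\ge3$ and $\ell\ge1$, we construct an additive instance that has no $\ell$-out-of-$\ell n$ MMS allocation. Hence their bound for three agents, $d=3\ell+1$, is optimal for every $\ell$. In our instances some agent must lose an $n^{-O(\ell)}$ fraction of her share, and we prove that for fixed $n$ no additive instance is much worse. As $\ell$ grows, the worst-case loss is $2^{-\Theta(\ell)}$ for three agents. For each fixed $n\ge4$, it lies between $2^{-O(\ell)}$ and $2^{-\Omega(\ell/\log\ell)}$.

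## 1. Introduction

When indivisible goods are divided among $n\ge3$ agents, it may be impossible to give everyone her maximin share (Procaccia & Wang, 2014). One response is to promise a fraction of the share. Another is to compute the share from a partition into more bundles. Following the second approach, Hosseini, Searns and Segal-Halevi (2022) proved that additive agents can always receive their $\ell$-out-of-$\lfloor(\ell+\frac12)n\rfloor$ MMS. They asked whether $\ell n+1$ bundles suffice.

Both bounds use more than $\ell n$ bundles. For $\ell=1$ the classical counterexamples show that this is necessary. For $\ell\ge2$ they do not, because the $\ell$-out-of-$\ell n$ share is already a relaxation of the ordinary one. For example, let $n=3$ and suppose that Alice values six goods at $4,4,4,1,1,1$. Her $1$-out-of-$3$ MMS is $5$, while her $2$-out-of-$6$ MMS is only $2$.

One might therefore hope that a large $\ell$ makes extra bundles unnecessary. This leads to two questions:

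> *With additive valuations, (a) can the $\ell$-out-of-$\ell n$ MMS be guaranteed for some $\ell$? (b) If not, how much of it must an agent give up?*

### 1.1 Our Contributions

Let $\lambda(n,\ell)$ be the least number such that every additive instance with $n$ agents has an allocation giving each agent a $1-\lambda(n,\ell)$ fraction of her $\ell$-out-of-$\ell n$ MMS.

In **Section 4**, we answer question (a) negatively for all $n\ge3$ and $\ell\ge1$ (Theorem 1). The example uses $O(\ell n)$ goods and three distinct valuations, and gives $\lambda(n,\ell)\ge n^{-200\ell}$. Thus the "$+1$" in the question of Hosseini et al. can never be dropped when $n\ge3$. For three agents, their theorem is exactly optimal for every $\ell$.

In **Section 5**, we show that the example is close to the worst possible when $n$ is fixed (Theorem 2). Together, the two theorems give, as $\ell\to\infty$,

$$\lambda(3,\ell)=2^{-\Theta(\ell)},\qquad 2^{-O(\ell)}\le\lambda(n,\ell)\le2^{-\Omega(\ell/\log\ell)}\quad\text{for fixed }n\ge4 .$$

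Consequently, an integer counterexample for three agents needs total values of $\Theta(\ell)$ bits. Below that precision, no extra bundle is needed (Corollary 2). The upper bounds on $\lambda$ are existence results, and their constants are large.

### 1.2 Techniques

Taking $\ell$ copies of a known counterexample does not work. When $\ell=n$, each agent can simply take a whole copy. In the other direction, the usual rounding arguments lose up to one good, which can be a $1/\ell$ fraction of the share. Both bounds therefore need further ideas.

**Conflicting rows.** As in Procaccia and Wang (2014) and Kurokawa, Procaccia and Wang (2018), we perturb a common valuation that has few perfect partitions. The values encode a set system, in the manner of the classical reductions to subset sum. We use this encoding to force all agents but one to take $\ell$ bundles from their own MMS partitions. An expanding graph then makes these choices collide.

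**A common menu.** For the upper bound, we split the goods into $n-1$ zones and find $n$ value vectors, each of which is realized by a bundle in *every* zone. A counting argument then selects one bundle per zone and an agent who accepts everything that remains. To build the zones, we show that the classes of a random colouring contain large subsets with exactly equal sums.

## 2. Related Work

### 2.1 Ordinal Maximin Shares

Budish (2011) introduced the $1$-out-of-$(n+1)$ MMS, and Babaioff, Nisan and Talgam-Cohen (2021) extended it to general $\ell$. For $\ell=1$, the bound of Hosseini et al. (2022) was lowered to $4\lceil n/3\rceil$ by Akrami, Garg, Sharma and Taki (2024). It was then lowered to $n+O(\sqrt{n\log n})$ by Ezra and Garbuz (2026a) and to $n+O(\log^2n)$ by Feige and Grinberg (2026a).

Farhat (2026) showed that no constant number of extra bundles suffices for $\ell=1$, and noted that his construction leaves $\ell\ge2$ undecided. We know of no published additive counterexample with $\ell\ge2$ and $d\ge\ell n$.

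### 2.2 Multiplicative MMS Approximations

The quantity $\lambda(n,1)$ is the loss in the usual multiplicative approximation. Feige, Sapir and Tauber (2021) proved $\lambda(3,1)\ge1/40$ and a bound of $n^{-4}$ for general $n$. For large $n$, this was raised to $\Omega(1/\log^2n)$ by Ezra and Garbuz (2026b) and to $\Omega(1/\log n)$ by Feige and Grinberg (2026c). Feige and Grinberg (2026b) and Lin, Liu, Tao, Wu and Zhang (2026) showed that $\lambda(n,1)\to0$.

For $\ell=1$ these examples are stronger than ours. Our subject is the dependence on $\ell$.

### 2.3 Equal Subset Sums

Disjoint subsets with equal sums can be obtained from sunflowers (Erdős & Sárközy, 1992). Chen, Hu, Mao and Zhang (2026) give a recent multidimensional result. Robust sunflowers (Alweiss, Lovett, Wu, & Zhang, 2021) place such subsets inside random colour classes. We additionally need the subsets to have a prescribed size and to fill most of their classes.

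Our proof of this uses three known ideas. They are the resampling of a planted set (Mossel, Niles-Weed, Sun, & Zadik, 2022), sequential coupling (Marton, 1986), and the extraction of a fair coin from two overlapping distributions (Mineka, 1973).

## 3. Preliminaries

### 3.1 Agents and Shares

There are $n$ agents and a finite set $M$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$, and bundles may be empty.

The share $\mathrm{MMS}_i^{\ell\text{-out-of-}d}$ is the maximum, over partitions of $M$ into $d$ bundles, of the total value of the $\ell$ least valuable bundles. It is nonincreasing in $d$. It is at most $\frac\ell d v_i(M)$, with equality if $M$ splits into $d$ bundles of equal value.

From now on, unless stated otherwise,

$$n\ge3,\qquad d:=\ell n,\qquad \mu_i:=\mathrm{MMS}_i^{\ell\text{-out-of-}d}.$$

For two agents, cut-and-choose attains these shares.

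### 3.2 Tools

A *$p$-random subset* contains each element independently with probability $p$. Entropy $H$ is measured in nats. Besides Pinsker's and Hoeffding's inequalities, we use two published results.

**Fact 1** (Frankl & Rödl, 1987; restated as Theorem 2 by Keevash & Long, 2016). *There is a constant $\kappa>0$ with the following property. Let $s$ be even, with $d/4<s<3d/4$. If $\mathcal C\subseteq\{0,1\}^d$ contains no two words at Hamming distance exactly $s$, then $|\mathcal C|\le2^de^{-\kappa d}$.*

**Fact 2** (Negative association; Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998). *Throw balls independently into bins. For each bin $i$, let $F_i$ be a nonnegative function of the set of balls in that bin, nonincreasing under inclusion. Then $\mathbb E\prod_iF_i\le\prod_i\mathbb EF_i$.*

## 4. Impossibility without Extra Bundles

**Theorem 1.** *For every $n\ge3$ and $\ell\ge1$, there is an additive instance with no $\ell$-out-of-$\ell n$ MMS allocation. It has at most $100\ell n$ goods and three distinct valuations. All values are positive integers, and $v_i(M)\le n^{200\ell}$. In particular, $\lambda(n,\ell)\ge n^{-200\ell}$.*

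The bound of Hosseini et al. (2022, Theorem 1) equals $3\ell+1$ when $n=3$. Since shares are nonincreasing in the number of bundles, we obtain the following.

**Corollary 1.** *For three additive agents and any $\ell\ge1$, the least number of bundles $d$ for which $\ell$-out-of-$d$ MMS allocations always exist is $3\ell+1$.*

### 4.1 Goods and Rows

Let $J:=[d-1]$.

**Lemma 1.** *There are permutations $\sigma_1,\dots,\sigma_{32}$ of $J$ such that, for all $I,I'\subseteq J$ of size at least $d/5$, some $\sigma_a(I)$ meets $I'$.*

*Proof.* A uniformly random permutation maps $I$ outside $I'$ with probability at most $(1-|I'|/|J|)^{|I|}\le(4/5)^{d/5}$. Choose the 32 permutations independently. The probability that some pair $(I,I')$ fails is at most $4^d(4/5)^{32d/5}<1$. ∎

Form a multigraph on $\{1,2,3\}\times J$. For all $t<t'$, $j\in J$ and $a\in[32]$, add an edge between $(t,j)$ and $(t',\sigma_a(j))$. Every vertex has degree 64. The goods are:

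- a *main* good $x_j$ for each $j\in J$;
- a *private* good $p_{t,j}$ for each vertex $(t,j)$;
- one good for each edge;
- one *bonus* good $y$.

Private goods and edges are called *small*. The number of goods is $m=100(d-1)+1$.

The *row* $R_{t,j}$ consists of $x_j$, $p_{t,j}$ and the 64 edges at $(t,j)$. We call $t$ its *type*. Rows of the same type are disjoint, while the rows of adjacent vertices intersect.

### 4.2 Encoding the Rows

Let $T:=(5n)^{66\ell}$.

**Lemma 2.** *There is an additive integer-valued function $f$ on $M\setminus\{y\}$, with $|f(g)|\le65T$ for each good $g$, such that:*

1. *$f(R)=0$ for every row $R$.*
2. *Every set $X\subseteq M\setminus\{y\}$ with $|X|=66\ell$ and $f(X)=0$ is a disjoint union of $\ell$ rows.*

*Proof.* Choose $z_j$ for each $j\in J$ and $z_e$ for each edge $e$, independently and uniformly from $[T]$. Put

$$f(x_j):=z_j,\qquad f(e):=z_e,\qquad f(p_{t,j}):=-z_j-\sum_{e\text{ at }(t,j)}z_e .$$

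The bound on $|f(g)|$ and property 1 are immediate.

For a fixed $X$, view $f(X)$ as a linear form in the variables $z$. Let $\mathcal R$ be the set of rows whose private good is in $X$. The coefficient of the variable of a main good or edge $g$ is

$$\mathbf 1[g\in X]-|\{R\in\mathcal R:g\in R\}|.$$

If all these coefficients vanish, then $X$ is the disjoint union of the rows in $\mathcal R$. Since each row has 66 goods, there are $\ell$ of them. Otherwise, $f(X)=0$ has probability at most $1/T$.

The number of sets of size $66\ell$ is at most $(100ed/(66\ell))^{66\ell}<T$. Hence some choice of $z$ satisfies property 2. ∎

Let $B:=66mT$ and $Q:=66mB$, so that $|f(X)|<B$ for all $X$. Define a *base valuation* $u$ by

$$u(g):=B+f(g)\ \text{ for small }g,\qquad u(x_j):=Q-65B+f(x_j),$$

and choose $u(y)$ so that $u(M)=dQ$.

Every row has base value $Q$. The goods other than $y$ that lie outside the rows of type 1 are small, and are worth at most $2mB<Q$ in total. Thus $u(y)>0$, and all base values are positive integers.

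**Lemma 3.** *If $y\notin X$ and $u(X)=\ell Q$, then $X$ is a disjoint union of $\ell$ rows.*

*Proof.* Suppose $X$ has $a$ main goods and $s$ small goods. Then

$$u(X)=aQ+(s-65a)B+f(X).$$

The sum of the last two terms has absolute value less than $65mB+B\le Q$, so $a=\ell$. Since $|f(X)|<B$, it follows that $s=65\ell$ and $f(X)=0$. Now apply Lemma 2. ∎

### 4.3 The Valuations

Assign a type in $\{1,2,3\}$ to each agent, so that every type has at least $\lfloor n/3\rfloor\ge n/5$ agents. An agent of type $t$ has the valuation

$$v^t(g):=2d\,u(g)+\begin{cases}-1&\text{if $g$ is a private good of another type},\\ 2(d-1)&\text{if }g=y,\\ 0&\text{otherwise.}\end{cases}$$

The adjustments sum to zero, so $v^t(M)=2d^2Q$. Each of the $d-1$ rows of type $t$ is worth $2dQ$ to this agent. The remaining goods are therefore worth $2dQ$ as well, and every agent has the share $\mu:=2d\ell Q$.

Since $d\le n^\ell$ and $n\ge3$, we have

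$$v^t(M)\le10^8d^4(5n)^{66\ell}\le n^{200\ell}.$$

### 4.4 Proof of Theorem 1

Suppose that an allocation gives every agent at least $\mu$.

For every bundle $X$, we have $v^t(X)<2d(u(X)+1)$. By integrality, each allocated bundle has base value at least $\ell Q$. The base values sum to $n\ell Q$, so each is exactly $\ell Q$.

There are two types, $t<t'$, none of whose agents receives $y$. By Lemma 3, each agent of these types holds a disjoint union of $\ell$ rows. Her value is $\mu$ minus the number of her rows that have another type. Hence all her rows have her own type.

The agents of type $t$ thus hold rows $R_{t,j}$ for $j$ in a set $I$ of size at least $\ell n/5$. The agents of type $t'$ hold rows indexed by a set $I'$, also of size at least $\ell n/5$. By Lemma 1, some edge belongs to a row from each collection. This good is allocated twice, a contradiction.

Values are integers, so in every allocation some agent receives at most $\mu-1$. Therefore $\lambda(n,\ell)\ge1/\mu\ge n^{-200\ell}$. ∎

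## 5. Limits of Counterexamples

The gap in Theorem 1 is exponentially small in $\ell$. We now show that, for fixed $n$, this is essentially unavoidable.

**Theorem 2.** *For additive valuations, the following hold.*

1. *There is a constant $c>0$ such that $\lambda(3,\ell)\le2^{-c\ell}$ for all sufficiently large $\ell$.*
2. *For all $n\ge3$ and $\ell\ge1$, with $d=\ell n$ and $C:=4\cdot10^6$,*

$$\lambda(n,\ell)\le4d^{\,n+1}\exp\!\left(-\frac{\ell}{Cn^7\ln d}\right).$$

Sections 5.1–5.3 reduce the theorem to a statement about subset sums. Sections 5.4 and 5.5 prove that statement.

### 5.1 Scaling and Rounding

In this section, $Q$ denotes an arbitrary positive integer. An instance with nonnegative integer valuations $w_1,\dots,w_n$ is *$Q$-regular* if each agent can partition the goods into $d$ bundles worth exactly $Q$ to her. We fix such a partition for each agent and call its bundles her *rows*.

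**Lemma 4.** *Suppose every $Q$-regular instance has an allocation giving each agent at least $\ell Q$. Then $\lambda(n,\ell)\le d^n/Q$.*

*Proof.* We begin with a scaling step like that of Hosseini et al. (2022, Section 4.1).

For an agent $i$ with $\mu_i>0$, fix a partition attaining her share. Scale her values so that its $\ell$-th least valuable bundle is worth 1. Then $\mu_i\ge1$. The bundles worth less than 1 have a total shortfall of $\ell-\mu_i$.

Lower values inside the bundles worth more than 1 until each is worth 1. Add to each deficient bundle a dummy good that makes up its shortfall. This good is worth zero to the other agents, who place it anywhere in their partitions. An agent with $\mu_i=0$ needs no guarantee, so we set her values to zero and give her $d$ dummy goods worth 1 each.

Under the resulting valuation $v_i'$, every bundle in agent $i$'s partition is worth 1. If $\mu_i>0$, then for every $X$,

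$$v_i(X\cap M)\ge v_i'(X)-(\ell-\mu_i).$$

Next, merge goods that lie in the same bundle in all $n$ partitions. At most $d^n$ goods remain. List the goods within each of agent $i$'s bundles, multiply the partial sums of $v_i'$ by $Q$, and round them down. Let $w_i$ be the increments of these rounded sums. The instance $(w_i)$ is $Q$-regular, and $|w_i(g)-Qv_i'(g)|<1$ for each good.

If $w_i(X)\ge\ell Q$, then $v_i'(X)\ge\ell-d^n/Q$. For $\mu_i>0$ this gives

$$v_i(X\cap M)\ge\mu_i-d^n/Q\ge(1-d^n/Q)\mu_i.\qquad∎$$

### 5.2 Main Idea: A Common Menu

Write $w(X):=(w_1(X),\dots,w_n(X))$.

**Definition 1** (Menu). A *menu* for a $Q$-regular instance consists of $n-1$ disjoint sets of goods, called *zones*, and vectors $b^1,\dots,b^n\in\mathbb Z^n$, such that:

- $b^j_j=\ell Q$ for every $j$;
- for every $j$, each zone contains a bundle $X$ with $w(X)=b^j$.

The bundles inside a zone may overlap, since only one of them will be used.

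**Lemma 5.** *A $Q$-regular instance with a menu has an allocation giving each agent at least $\ell Q$.*

*Proof.* Let $N_i:=\{j:b^j_i\ge\ell Q\}$, and note that $i\in N_i$. Choose an agent $k$ for whom $|N_k|$ is smallest.

For each $i\ne k$, we have $|N_i|>|N_k\setminus\{k\}|$. Hence there is an index $j\in N_i$ outside $N_k\setminus\{k\}$. Either $j=k$ or $j\notin N_k$, and in both cases

$$b^j_i\ge\ell Q\ge b^j_k .$$

Assign a different zone to each $i\ne k$, and give her a bundle from that zone with this vector $b^j$. Agent $k$ takes all remaining goods. They are worth at least $dQ-(n-1)\ell Q=\ell Q$ to her. ∎

### 5.3 From Equal Sums to a Menu

Let $\tau_1,\dots,\tau_d$ be elements of an abelian group, and write $\tau(S):=\sum_{g\in S}\tau_g$. We call $\tau$ an *$h$-sequence* if $\tau(S)$ determines $|S|$ and takes at most $e^h$ values as $S$ ranges over the subsets of $[d]$.

**Definition 2** (Admissible number). A colouring of $[d]$ with $n-1$ colours is *matched* if one can choose an $\ell$-element subset of each colour class so that all these subsets have the same sum. The number $h$ is *admissible* if, for every $h$-sequence, a uniformly random colouring is matched with probability greater than $1-1/n$.

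A colour class has expected size $\ell n/(n-1)$, so the chosen subsets fill most of their classes.

**Lemma 6.** *If $h$ is admissible, then $\lambda(n,\ell)\le4d^{\,n+1}e^{-h/n^2}$.*

*Proof.* Let $Q:=\lfloor e^{h/n^2}/(2d)\rfloor$. If $Q=0$, the claimed bound exceeds 1. Otherwise $Q\ge e^{h/n^2}/(4d)$. By Lemmas 4 and 5, it suffices to find a menu in every $Q$-regular instance.

Give each good $g$ an independent uniform colour $\chi(g)\in\mathbb Z_{n-1}$. The colour classes will be the zones. Fix an agent $j$. We show that, with probability greater than $1-1/n$, a suitable vector $b^j$ exists. A union bound over $j$ then yields a menu.

Generate the colouring in two stages. First choose a uniform colouring $\chi_0$ of the goods. Then choose an independent uniform shift $c_R\in\mathbb Z_{n-1}$ for each row $R$ of agent $j$, and set $\chi(g):=\chi_0(g)+c_R$ for $g\in R$.

Condition on $\chi_0$, and associate with each row the vector

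$$\tau_R:=\Big(1,\ \big(w(R\cap\chi_0^{-1}(a))\big)_{a\in\mathbb Z_{n-1}}\Big).$$

These $d$ vectors have at most $(d+1)(dQ+1)^{n(n-1)}\le(2dQ)^{n^2}\le e^h$ subset sums, so they form an $h$-sequence. The shifts are a uniformly random colouring of the rows, and this colouring is matched with probability greater than $1-1/n$.

In that event, for each $c$ there is a set $S_c$ of $\ell$ rows with shift $c$, and all these sets have a common sum $(\ell,(s_a)_a)$. Fix a colour $z$. The goods of colour $z$ in the rows of $S_c$ have value vector $s_{z-c}$. Collecting these goods over all $c$ gives a bundle in zone $z$ with vector

$$b^j:=\sum_as_a=w\Big(\bigcup_{R\in S_0}R\Big).$$

This vector does not depend on $z$, and its $j$-th coordinate is $\ell Q$. ∎

### 5.4 The Case of Three Agents

**Lemma 7.** *For $n=3$, the number $h=\kappa d-2$ is admissible, where $\kappa$ is the constant of Fact 1.*

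*Proof.* Identify colourings with words in $\{0,1\}^d$. Group the unmatched colourings by the sum of $\tau$ over colour 1. There are at most $e^h$ groups.

Suppose two words $\chi,\chi'$ in one group are at distance $2\ell$. The sets

$$\{g:\chi_g=1,\ \chi'_g=0\}\quad\text{and}\quad\{g:\chi_g=0,\ \chi'_g=1\}$$

have equal sums, and hence equal sizes. Each therefore has size $\ell$. They show that $\chi$ is matched, a contradiction.

Thus every group avoids the even distance $2\ell=2d/3$. By Fact 1, a random colouring is unmatched with probability at most $e^{h-\kappa d}=e^{-2}<1/3$. ∎

Lemmas 6 and 7 prove part 1 of Theorem 2.

### 5.5 The Case of Any Number of Agents

**Lemma 8.** *For every $n\ge3$, the number $h=\ell/(Cn^5\ln d)$ is admissible.*

Fix an $h$-sequence $\tau$. We will find a single $\ell$-element set $S$ whose sum can, with high probability, be reproduced inside a $\frac1{n-1}$-random subset of $[d]$. The idea is to choose $S$ at random so that knowing $\tau(S)$ says little about whether a given index is in $S$. We then resample $S$ without changing its sum.

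Set

$$\delta:=\frac1{3n},\qquad r:=\lceil10^5n^2\ln d\rceil,\qquad\alpha:=\frac{2\delta}{n^2r}.$$

#### Step 1: Removing Exceptional Indices

For $A\subseteq[d]$, let $Y_A$ be the sum of $\tau$ over a uniformly random subset of $A$. Define

$$\omega_g(A):=\sum_z\min\{\Pr[Y_A=z],\ \Pr[Y_A=z+\tau_g]\}.$$

Thus $1-\omega_g(A)$ is the total variation distance between $Y_A$ and $Y_A+\tau_g$. Adding the same independent summand to both variables cannot increase this distance. Hence $\omega_g(A)$ is nondecreasing in $A$.

**Claim 1.** *There is a set $G\subseteq[d]$ with $|G|\ge(1-\delta)d$ such that, for every $g\in G$, an $\alpha$-random subset $A$ of $G\setminus\{g\}$ satisfies $\mathbb E\,\omega_g(A)\ge\frac12$.*

*Proof.* Let $\Phi(G)$ be the average of $H(Y_A)$ over an $\alpha$-random subset $A$ of $G$. Then $0\le\Phi(G)\le h$.

For $g\notin A$, the law of $Y_{A\cup\{g\}}$ is the equal mixture of the laws of $Y_A$ and $Y_A+\tau_g$. So $H(Y_{A\cup\{g\}})-H(Y_A)$ is the average relative entropy of these two laws with respect to their mixture. Each law is at distance $(1-\omega_g(A))/2$ from the mixture. Pinsker's inequality gives

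$$H(Y_{A\cup\{g\}})-H(Y_A)\ge\tfrac12(1-\omega_g(A))^2 .$$

If $g\in G$ violates the claim, then by Jensen's inequality $\Phi(G)-\Phi(G\setminus\{g\})\ge\alpha/8$.

Start with $G=[d]$ and remove violating indices one at a time. The number of removals is at most $8h/\alpha=12n^3rh\le\ell/3=\delta d$. ∎

#### Step 2: Hiding Each Index

Let $q:=\ell/|G|$. Then

$$\frac1n\le q\le\frac1{n(1-\delta)}<\frac12 .$$

We generate a $q$-random subset $S$ of $G$ in two stages, independently for each index.

1. Put the index into one of the *reservoirs* $A_1,\dots,A_r$, each with probability $\alpha$. With the remaining probability, call it *ordinary*.
2. A reservoir index joins $S$ with probability $\frac12$. An ordinary index joins with probability $q':=(q-r\alpha/2)/(1-r\alpha)$.

Note that $0<q'\le q$. Write $\mathcal A:=(A_1,\dots,A_r)$. For an ordinary index $g$, define

$$\pi_g:=\Pr\big[g\in S\ \big|\ \mathcal A,\ \tau(S),\ \text{the ordinary indices of $S$ smaller than }g\big].$$

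**Claim 2.** *For each $g\in G$,*

$$\mathbb E\big[(\pi_g-(1+\delta)q)_+\ \big|\ g\text{ is ordinary}\big]\le2d^{-10}.$$

*Proof.* Condition throughout on $g$ being ordinary. Each $A_i$ is then an $\alpha$-random subset of $G\setminus\{g\}$. Given $\mathcal A$, the sums $\tau(S\cap A_i)$ are independent, and the $i$-th has the law $P_i$ of $Y_{A_i}$.

Put $m_i(z):=\min\{P_i(z),P_i(z+\tau_g)\}$, and split the mass $m_i(z)$ equally between $z$ and $z+\tau_g$. The resulting measure has total mass $\omega_g(A_i)$. It is at most $P_i$ pointwise, since $m_i(z)+m_i(z-\tau_g)\le2P_i(z)$. Given $\mathcal A$, we can therefore represent the reservoir sums as

$$\tau(S\cap A_i)=Z_i+\xi_i\beta_i\tau_g .$$

Here $\xi_i\in\{0,1\}$ equals 1 with probability $\omega_g(A_i)$, and $\beta_i\in\{0,1\}$ is a fair coin independent of $(Z_i,\xi_i)$. The triples $(Z_i,\xi_i,\beta_i)$ are independent of each other and of the ordinary part of $S$.

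Let

$$L:=\sum_i\xi_i,\qquad \theta:=\mathbf 1[g\in S]+\sum_i\xi_i\beta_i .$$

Reveal $\mathcal A$, all pairs $(Z_i,\xi_i)$, the number $\theta$, and the membership in $S$ of every ordinary index except $g$. These data determine everything on which $\pi_g$ is conditioned. Given all of them except $\theta$, the variable $\theta$ is a Bernoulli$(q')$ variable plus an independent Binomial$(L,\frac12)$ variable. By Bayes' rule, the probability that $g\in S$ given all the revealed data is

$$\pi^*=\frac{q'\theta}{q'\theta+(1-q')(L+1-\theta)} .$$

If $\theta\le(\frac12+\frac\delta6)(L+1)$, then $\theta/(L+1-\theta)\le1+\delta$, and hence $\pi^*\le(1+\delta)q$. It remains to bound the probability that $\theta$ is larger.

By Fact 2, the monotonicity of $\omega_g$, and Claim 1,

$$\mathbb E\,2^{-L}=\mathbb E\prod_{i=1}^r\Big(1-\tfrac12\omega_g(A_i)\Big)\le(3/4)^r .$$

Markov's inequality gives $\Pr[L<r/8]\le2^{r/8}(3/4)^r\le e^{-r/5}\le d^{-10}$.

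Now suppose $L\ge r/8$, so that $L\ge6/\delta$. If $\theta>(\frac12+\frac\delta6)(L+1)$, then the binomial variable exceeds $L/2+\delta L/12$. By Hoeffding's inequality, this has probability at most

$$e^{-\delta^2L/72}\le e^{-r/(5184n^2)}\le d^{-10}.$$

Thus $\mathbb E(\pi^*-(1+\delta)q)_+\le2d^{-10}$. Since $\pi_g$ is a conditional expectation of $\pi^*$, Jensen's inequality proves the claim. ∎

#### Step 3: Resampling

Let $(U_g)_{g\in G}$ be independent uniform variables on $[0,1]$, independent of $(\mathcal A,S)$. We draw a new set $S'$ from the conditional law of $S$ given $\mathcal A$ and $\tau(S)$, as follows.

- Visit the ordinary indices in increasing order. Put $g$ in $S'$ if $U_g\le\pi_g$, where $\pi_g$ is evaluated at the part of $S'$ chosen so far.
- Then draw the reservoir part of $S'$ from its conditional law.

By construction, $\tau(S')=\tau(S)$, and $(\mathcal A,S')$ has the same law as $(\mathcal A,S)$. Define

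$$V:=A_1\cup\dots\cup A_r\cup\{g\text{ ordinary}:U_g\le(1+\delta)q\}.$$

An index $g$ lies in $S'\setminus V$ only if it is ordinary and $(1+\delta)q<U_g\le\pi_g$. The variable $U_g$ is independent of $\mathcal A$ and $\pi_g$. Summing Claim 2 over $g$ gives

$$\Pr[V\text{ has no subset with sum }\tau(S)]\le\Pr[S'\not\subseteq V]\le2d^{-9}.\tag{1}$$

Given $S$, the indices belong to $V$ independently. The conditional probability that an index is in a reservoir is $r\alpha/(2q)$ if it is in $S$, and $r\alpha/(2(1-q))$ otherwise. Both are at most $\delta/(n^2q)\le\delta q$. So, given $S$, each index belongs to $V$ with probability at most

$$(1+2\delta)q\le\frac{3n+2}{n(3n-1)}\le\frac1{n-1}.$$

Let $\varphi(S)$ be the probability that a fresh $\frac1{n-1}$-random subset of $[d]$ has no subset with sum $\tau(S)$. By stochastic domination and (1), $\mathbb E\,\varphi(S)\le2d^{-9}$.

The size of $S$ is binomial with integer mean $\ell$. Hence $\ell$ is its mode, and $\Pr[|S|=\ell]\ge1/(d+1)$. There is therefore a fixed set $S$ of size $\ell$ with

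$$\varphi(S)\le2(d+1)d^{-9}<1/n^2 .$$

Each class of a uniformly random colouring is a $\frac1{n-1}$-random subset of $[d]$. With probability greater than $1-1/n$, every class contains a subset with sum $\tau(S)$. These subsets have size $\ell$, because the sum determines the size. This proves Lemma 8. ∎

Lemmas 6 and 8 prove part 2 of Theorem 2.

### 5.6 Exact Allocations for Integer Values

Let $b(n,\ell)$ be the least integer $b$ for which some additive instance with $n$ agents, nonnegative integer values, and $v_i(M)\le2^b$ for all $i$ has no $\ell$-out-of-$\ell n$ MMS allocation.

**Corollary 2.** *As $\ell\to\infty$, we have $b(3,\ell)=\Theta(\ell)$. For each fixed $n\ge4$, the number $b(n,\ell)$ is $O(\ell)$ and $\Omega(\ell/\log\ell)$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, suppose that $v_i(M)<1/\lambda(n,\ell)$ for all $i$. Some allocation gives each agent at least $(1-\lambda(n,\ell))\mu_i>\mu_i-1$, and hence at least $\mu_i$ by integrality. Thus $2^{b(n,\ell)}\ge1/\lambda(n,\ell)$, and Theorem 2 applies. ∎

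## 6. Future Directions

For fixed $n\ge4$, our bounds on $\log(1/\lambda(n,\ell))$ differ by a factor of $\log\ell$. This factor comes from the number of reservoirs in Lemma 8. Showing that some $h=\Omega(\ell)$ is admissible would remove it. We have not optimized the dependence on $n$, and we do not know whether $\lambda(n,\ell)$ decays exponentially in $\ell$ uniformly in $n$.

Our proof of Theorem 2 starts from the agents' MMS partitions and selects subset sums by probabilistic arguments. It would be interesting to know whether an exponentially small loss can be attained in polynomial time when these partitions are given.
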